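\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{algorithm}{Algorithm}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Worst-case overshoot of one- and two-dimensional\\ greedy extended Kaczmarz methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhang, Xiao and Li (arXiv:2506.16106) state error bounds for five greedy extended Kaczmarz methods, with prefactors that do not grow with the condition number. We show that such bounds cannot hold, and we study how small the prefactor can be. Let $K=\|A\|_F^2\|A^\dagger\|_2^2$, start from $x_0=0$, and select rows by the residual $b-z_k-Ax_k$. Apart from a factor that depends on the row norms (and, for the two-dimensional methods, on the row coherence and the sampling fraction), the worst-case peak of the relative mean squared error is as follows. It is $K^{0.634\ldots+o(1)}$ for the semi-randomized method. It lies between the orders $K^{0.697}$ and $K^{0.739}$ for the greedy randomized method. It has exact order $K$ for the three two-dimensional methods. The one-dimensional examples have only $O(\log K)$ rows and columns, and the two-dimensional examples have fixed size. All of them are rank deficient, and those for the greedy randomized method have strongly graded column norms.
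\end{abstract}

\noindent\textbf{Key words.} Extended Kaczmarz method; Greedy selection; Two-dimensional; Lower bound; Condition number; Matching pursuit

\smallskip
\noindent\textbf{MSC codes.} 65F10; 65F20; 41A25

\section{Introduction}\label{sec:intro}
Let $A\in\R^{m\times n}$ have no zero row or column, and let $b\in\R^m$. We study iterations for the least-norm solution $x_\star=A^\dagger b$ of
\begin{equation}\label{eq:ls}
\min_{x\in\R^n}\|b-Ax\|.
\end{equation}
Extended Kaczmarz methods, which go back to Popa \cite{Popa}, update two vectors. Column projections drive $z_k$ from $z_0=b$ to the least-squares residual, and row projections move $x_k$ towards the solutions of $Ax=b-z_k$. Since this right-hand side changes, the error $\|x_k-x_\star\|$ may grow before it decays. The prefactor of any convergence bound must be at least as large as this overshoot. Put
\[
K=\frac{\|A\|_F^2}{\lambda_{\min}(A^TA)},\qquad
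\kappa^2=\frac{\lambda_{\max}(A^TA)}{\lambda_{\min}(A^TA)},
\]
where $\lambda_{\min}$ is the smallest nonzero eigenvalue. Then $\kappa^2\le K\le \operatorname{rank}(A)\,\kappa^2$. Let $t$ be the smallest squared row norm, and let $\Delta$ be the largest absolute cosine of the angle between two different rows.

For the randomized extended Kaczmarz (REK) method with $x_0=0$, Zouzias and Freris \cite{ZF} proved
\[
\E\|x_k-x_\star\|^2\le(1+2\kappa^2)(1-1/K)^{\lfloor k/2\rfloor}\|x_\star\|^2 .
\]
Du \cite{Du} replaced $\lfloor k/2\rfloor$ by $k$ for a slight variant, with a prefactor that can still be of order $\kappa^2$. Petra and Popa \cite{PP} proved convergence when rows and columns are chosen by maximal residual. For unit columns, their estimates bound the overshoot by a multiple of $\kappa^2\|A\|_F^2/t$. Building on the selection rules of \cite{BW,JWJ}, Zhang, Xiao and Li \cite{ZXL} proposed a greedy randomized method (GREK), a semi-randomized method (SREK), their two-dimensional versions (TGREK, TSREK), and a version with simple random sampling (TSREKS).

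The bounds stated in \cite{ZXL} differ from the earlier ones in that their prefactors contain no condition number. For GREK and SREK the prefactor is at most $1+2\|A\|_F^2/t$, and for the two-dimensional methods it also involves $1/(1-\Delta)$. However, the proofs use $\|Ax_\star\|^2\le\lambda_{\min}(A^TA)\|x_\star\|^2$, which in general needs $\lambda_{\max}$ in place of $\lambda_{\min}$. Correcting this step brings back the factor $\kappa^2$. We ask how much of that factor is really needed.

Put $t_*=t$ for the one-dimensional methods. For the two-dimensional methods, assume $\Delta<1$ as in \cite{ZXL} and put $t_*=t(1-\Delta)$. The \emph{overshoot exponent} of a method, started at $x_0=0$, is the infimum of the $p\ge0$ for which some constant $C$ gives
\begin{equation}\label{eq:exponent}
\sup_{k\ge0}\E\|x_k-x_\star\|^2\le C\,\frac{\|A\|_F^2}{t_*}\,K^p\,\|x_\star\|^2
\qquad\text{for all $A$ and $b$.}
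\end{equation}
The claims of \cite{ZXL} correspond to $p=0$, and the usual analysis gives $p=1$. For the methods as defined in Algorithm \ref{alg}, we prove the following.
\begin{center}
\begin{tabular}{|l|c|c|}
\hline
Method & Overshoot exponent & Size of the examples\\ \hline
SREK & exactly $0.634\ldots$ & $m,n=O(\log K)$\\
GREK & between $0.697\ldots$ and $0.738\ldots$ & $m,n=O(\log K)$\\
TGREK, TSREK & exactly $1$ & $m=n=5$\\
TSREKS, fixed sampling fraction $\eta$ & exactly $1$ & $m=n=\lceil 5/\eta\rceil$\\ \hline
\end{tabular}
\end{center}
Thus the usual prefactor can be improved by a power of $K$ for the one-dimensional methods, but not for the two-dimensional ones. Because the examples are small, the exponents do not change if $C$ may grow polynomially in $m$ and $n$. The upper bounds also come with linear convergence. We know of no earlier lower bound on the overshoot of these methods.

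The one-dimensional results use the fact that the column iteration of SREK is matching pursuit \cite{MZ}. Its worst-case decay exponent in Hilbert space is $0.182\ldots$. The upper bound is due to Sil'nichenko \cite{Sil}. The lower bound is due to Klusowski and Siegel \cite{KS}, who refined the constructions of \cite{LT,Liv}. This exponent, and the idea of prescribing a self-similar sequence of residuals and reading off the dictionary from it, come from those papers. Their examples use a new dimension at every step. Since $\|A\|_F^2/t\ge m$, they are too large to give a lower bound in \eqref{eq:exponent}. We build a path from an explicit positive definite function and make the method follow it for about $T$ steps with only $O(\log T)$ columns and $K=O(T\log T)$. We then show that the greedy row steps pull $x_k$ away from $x_\star$.

Section \ref{sec:main} defines the methods and proves the upper and lower bounds. Section \ref{sec:ex} compares the methods on the constructed problems, and Section \ref{sec:concl} gives conclusions. The three lemmas behind the constructions are proved in the appendices.

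We write $A^{(i)}$ for a row, $A_{(j)}$ for a column, $v^{(i)}$ for an entry of a vector, $\mathcal R(A)$ for the range, and $\|\cdot\|$ for the Euclidean norm. We set
\[
r_k=b-z_k-Ax_k,\qquad w_k=z_k-(b-Ax_\star).
\]
Then $w_0=Ax_\star$, $A^Tz_k=A^Tw_k$, and $r_k,w_k\in\mathcal R(A)$. The \emph{score} of row $i$ is $|r_k^{(i)}|/\|A^{(i)}\|$, and the score of column $j$ is $|A_{(j)}^Tw_k|/\|A_{(j)}\|$. For $\rho\in\{1,\sqrt2\}$, let $\beta_\rho$ be the root in $(1/4,1/2)$ of
\begin{equation}\label{eq:beta}
\frac{(1-\beta)^2}{1-2\beta}\left(\frac{\beta}{\rho(1-\beta)}\right)^{\beta}=1 .
\end{equation}
The logarithm of the left side has derivative $\ln\frac{\beta}{\rho(1-\beta)}+\frac1{(1-\beta)(1-2\beta)}>0$ on this interval. Evaluating it gives
\begin{equation}\label{eq:brackets}
0.317<\beta_1<0.3175,\qquad 0.3485<\beta_{\sqrt2}<0.349 .
\end{equation}
The two nontrivial lower bounds in the table are $2\beta_1$ and $2\beta_{\sqrt2}$.

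\section{Overshoot of greedy extended Kaczmarz-type methods}\label{sec:main}
We first prove the upper bounds and a lemma that turns a stalled column iteration into an overshoot of $x_k$. We then treat the one-dimensional and the two-dimensional methods.

\subsection{The methods and their upper bounds}
\begin{algorithm}[Greedy extended Kaczmarz methods \cite{ZXL}]\label{alg}
Set $x_0=0$ and $z_0=b$. For $k=0,1,2,\ldots$, select a set $I$ of rows and a set $J$ of columns by one of the rules below. Let $x_{k+1}$ be the orthogonal projection of $x_k$ onto $\{x:A^{(i)}x=b^{(i)}-z_k^{(i)},\ i\in I\}$, and let $z_{k+1}$ be that of $z_k$ onto $\{z:A_{(j)}^Tz=0,\ j\in J\}$. Each rule is applied to the rows with $v=r_k$ and to the columns with $v=A^Tz_k$.
\begin{itemize}
\item SREK takes an index of largest score. TSREK takes the two indices of largest score.
\item GREK forms the \emph{greedy set} of indices whose squared score is at least
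\begin{equation}\label{eq:threshold}
\tfrac12(\text{largest score})^2+\tfrac12\|v\|^2/\|A\|_F^2 .
\end{equation}
It draws an index $i$ from this set with probability proportional to $|v^{(i)}|^2$. TGREK makes two independent draws.
\item TSREKS applies the TSREK rule within uniform samples of $\lceil\eta m\rceil\ge2$ rows and $\lceil\eta n\rceil\ge2$ columns, where $0<\eta<1$.
\end{itemize}
Ties are broken arbitrarily, and a step with $v=0$ does nothing. For the first four methods we put $\eta=1$.
\end{algorithm}

The printed row rules of SREK, GREK and TGREK in \cite{ZXL} contain $b-Ax_k$ in places where we use $r_k$. We treat this as a misprint; Example \ref{ex:literal} shows that the literal rules fail.

For $0\le\gamma\le1$, call a row step \emph{$\gamma$-greedy} if a selected row has score at least $\gamma\|r_k\|/\|A\|_F$. The number $\|v\|^2/\|A\|_F^2$ is a weighted mean of the squared scores. Hence every row step of the first four methods is $1$-greedy. The next lemma uses the orthogonal splitting of \cite{ZF,PP}, but with an arbitrary reference point.

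\begin{lemma}\label{lem:row}
Let $\bar w\in\mathcal R(A)$, $\bar x=x_\star-A^\dagger\bar w$ and $0<\theta<1$. If row step $k$ is $\gamma$-greedy, then
\[
\|x_{k+1}-\bar x\|^2\le\Big(1-\frac{\theta\gamma^2}{K}\Big)\|x_k-\bar x\|^2+\frac{4}{(1-\theta)t_*}\|w_k-\bar w\|^2 .
\]
\end{lemma}
\begin{proof}
Put $e=x_k-\bar x\in\mathcal R(A^T)$ and $u=w_k-\bar w$, so that $r_k=-(Ae+u)$. Let $S$ consist of the normalized selected rows, and let $\omega=(u^{(i)}/\|A^{(i)}\|)_{i\in I}$. Then $x_{k+1}-\bar x=(e-S^\dagger Se)-S^\dagger\omega$, and the two terms are orthogonal. The smallest eigenvalue of $SS^T$ is $1$ for one row and at least $1-\Delta$ for two rows. Hence
\[
\|x_{k+1}-\bar x\|^2\le\|e\|^2-\|S^\dagger Se\|^2+\|u\|^2/t_* .
\]
For a selected row $i$ of largest score,
\[
\|S^\dagger Se\|\ge\frac{|A^{(i)}e|}{\|A^{(i)}\|}\ge\gamma\frac{\|Ae\|-\|u\|}{\|A\|_F}-\frac{\|u\|}{\sqrt t}\ge\frac{\gamma\|e\|}{\sqrt K}-\frac{2\|u\|}{\sqrt t}.
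\]
Now use $\max\{X-Y,0\}^2\ge\theta X^2-\frac{\theta}{1-\theta}Y^2$, which holds for $X,Y\ge0$.
\end{proof}

For the columns we need two known rates.

\begin{theorem}[\cite{Sil,Tem}]\label{thm:known}
Let $\mathcal D$ be a finite set of unit vectors, and let $w_0=\sum_{g\in\mathcal D}c_gg$ with $\sum|c_g|\le M$. Let $w_{k+1}=w_k-\ip{w_k}{g_k}g_k$, where $g_k\in\mathcal D$ and $|\ip{w_k}{g_k}|\ge s\max_{g\in\mathcal D}|\ip{w_k}{g}|$ for a fixed $s\in(0,1]$. Then
\[
\|w_k\|^2\le M^2(1+ks^2)^{-s/(2+s)} .
\]
If $s=1$, then also $\|w_k\|^2\le CM^2(1+k)^{2\beta_1-1}$ with an absolute constant $C$.
\end{theorem}

The first bound is Temlyakov's and the second is Sil'nichenko's. The description of the second exponent by \eqref{eq:beta} is given in \cite[Section 2.1]{KS}.

\begin{theorem}\label{thm:upper}
Let $p=2\beta_1=0.634\ldots$ for SREK, $p=2\sqrt2/(1+2\sqrt2)=0.738\ldots$ for GREK, and $p=1$ for the two-dimensional methods. For each $\theta\in(0,1)$ there is a constant $C_\theta$ such that the iterates of Algorithm \ref{alg} satisfy
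\[
\E\|x_k-x_\star\|^2\le\frac{C_\theta}{\eta}\,\frac{\|A\|_F^2}{t_*}\,\min\{\kappa^2,K^p\}\Big(1-\frac{\theta\eta}{K}\Big)^k\|x_\star\|^2
\]
for all $A$, $b$ and $k$, provided that $\Delta<1$ in the two-dimensional case.
\end{theorem}
\begin{proof}
A sample contains an index of largest score with probability at least $\eta$. So, for all five methods, each row step is $1$-greedy with conditional probability at least $\eta$, and it is always $0$-greedy. Put $q=1-\theta\eta/K$. Lemma \ref{lem:row} with $\bar w=0$ gives
\begin{equation}\label{eq:unroll}
\E\|x_k-x_\star\|^2\le q^k\Big(\|x_\star\|^2+\frac{4\Sigma}{(1-\theta)t_*}\Big),\qquad
\Sigma=\sum_{j\ge0}q^{-j-1}\E\|w_j\|^2 .
\end{equation}
In the same way, with conditional probability at least $\eta$ a selected column has squared score at least $\|A^Tw_j\|^2/\|A\|_F^2\ge\|w_j\|^2/K$. Thus $\E\|w_{j+1}\|^2\le(1-\eta/K)\E\|w_j\|^2$. Since $q\ge1-\theta$ and $(1-\eta/K)/q\le1-(1-\theta)\eta/K$,
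\[
\Sigma\le\frac{K\lambda_{\max}(A^TA)}{(1-\theta)^2\eta}\|x_\star\|^2=\frac{\kappa^2\|A\|_F^2}{(1-\theta)^2\eta}\|x_\star\|^2 .
\]
This proves the bound with $\kappa^2$, and hence the two-dimensional case.

For SREK and GREK, apply Theorem \ref{thm:known} to the normalized columns, with $s=1$ and $s=1/\sqrt2$ respectively. By the Cauchy--Schwarz inequality we may take $M=\|A\|_F\|x_\star\|$. So $\|w_j\|^2\le CM^2(1+j)^{p-1}$ along every run. Let $N=\lceil K\rceil$. Bernoulli's inequality gives $q^K\ge1-\theta$, so $q^{-N-1}\le(1-\theta)^{-3}$. Using the power bound up to $j=N$ and the geometric decay afterwards, we obtain
\[
\Sigma\le\frac{CM^2}{(1-\theta)^3}\Big(\sum_{j<N}(1+j)^{p-1}+\frac{K^{p}}{1-\theta}\Big)\le C'_\theta M^2K^p .
\]
Substituting into \eqref{eq:unroll} completes the proof.
\end{proof}

If $w_k$ stays near a vector $\bar w$, the row steps move $x_k$ towards $x_\star-A^\dagger\bar w$. The following lemma makes this quantitative.

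\begin{lemma}\label{lem:track}
Let $\bar w\in\mathcal R(A)$ and $R=\|A^\dagger\bar w\|$. Suppose that the row steps $k_0,\ldots,k_0+L-1$ are $\gamma$-greedy, that $0<\zeta\le\min\{1,\gamma^2L/K\}$, and that
\begin{equation}\label{eq:stall}
\sum_{k=k_0}^{k_0+L-1}\|w_k-\bar w\|^2\le\frac{t_*\zeta R^2}{96}.
\end{equation}
Then $\Omega:=\max\{\|x_{k_0}-x_\star\|,\|x_{k_0+L}-x_\star\|\}\ge\zeta R/16$.
\end{lemma}
\begin{proof}
We may assume $\Omega<R$. Apply Lemma \ref{lem:row} with $\theta=1/2$ to the $L$ steps. Since $\|\bar x-x_\star\|=R$ and $(1-\gamma^2/(2K))^L\le e^{-\zeta/2}\le1-\zeta/3$, we get
\[
(R-\Omega)^2\le(1-\zeta/3)(R+\Omega)^2+\zeta R^2/12 .
\]
Hence $4R\Omega\ge\zeta R^2/4$.
\end{proof}

\subsection{Lower bounds for the one-dimensional methods}
In this subsection $\rho=1$ for SREK and $\rho=\sqrt2$ for GREK. The first lemma supplies the inner products of a slowly decaying path. It is proved in Appendix \ref{app:kernel}.

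\begin{lemma}\label{lem:kernel}
Let $1/2-\beta_\rho<a<1/2$. There are $\vartheta<2$ and an even, positive definite $C^1$ function $\chi:\R\to\R$, with $\chi(0)=1$ and $|\chi(s)|\le2e^{-s/2}$, such that $F(s)=e^{s/2}\big(\chi(s)+\chi'(s)/a\big)$ satisfies
\[
|F(s)|\le\vartheta\quad(s\le0),\qquad |F(s)|\le\rho\vartheta\quad(s\in\R).
\]
\end{lemma}

In the construction, $|F|$ gives the scores of the inactive columns in units in which the active column has score $2$. Negative $s$ corresponds to columns used later, and positive $s$ to columns used earlier. GREK leaves extra room for the earlier columns, because a column of small norm is rarely drawn even when it lies in the greedy set. The next lemma realizes the path with few columns. It is proved in Appendix \ref{app:matrix}.

\begin{lemma}\label{lem:matrix}
Let $1/2-\beta_\rho<a<1/2$. There are constants $c,C>0$ such that, for arbitrarily large $T$, there exist a matrix $G$ of full row rank with $n\le C\ln T$ columns, nonzero vectors $w_0$ and $\bar w$, and an index $k_0$ with the following properties.
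\begin{itemize}
\item[(i)] The columns are nonzero and have norm at most $1$. There are more unit columns than rows, and for SREK all columns are unit vectors.
\item[(ii)] $\lambda_{\min}(G^TG)\ge c/T$, $\ \|G^\dagger w_0\|\le C$, $\ \|\bar w\|\ge T^{-a}$, and $\|G^T\bar w\|\le3\sqrt n\,T^{-a-1/2}$.
\item[(iii)] With probability at least $1/2$, and always for SREK, the column iteration for $G$ started at $w_0$ satisfies
\[
\|w_{k_0+l}-\bar w\|\le CT^{-a}\big(l/T+T^{-1/2}\big)\qquad(0\le l\le cT).
\]
\end{itemize}
\end{lemma}

\begin{theorem}\label{thm:one}
Let $0<p<2\beta_1=0.634\ldots$ for SREK, or $0<p<2\beta_{\sqrt2}=0.697\ldots$ for GREK. There is a sequence of inconsistent problems \eqref{eq:ls} with $K\to\infty$, with $m\le n\le C_p\ln K$ and with rows of equal norm, for which the iterates of Algorithm \ref{alg} satisfy
\[
\sup_k\E\|x_k-x_\star\|^2\ge K^p\|x_\star\|^2>0 .
\]
For SREK the columns have unit norm, and the bound holds however ties are broken.
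\end{theorem}
\begin{proof}
Choose $a$ with $p<1-2a<2\beta_\rho$, and apply Lemma \ref{lem:matrix}. Put
\[
A=Q\begin{pmatrix}G\\0\end{pmatrix},\qquad b=Q\begin{pmatrix}w_0\\1\end{pmatrix},
\]
where one row has been appended and the orthogonal matrix $Q$ makes the row norms of $A$ equal. Such a $Q$ exists because every real symmetric matrix is orthogonally similar to one with constant diagonal. The map $w\mapsto Q\binom w0$ preserves norms and column scores, so we identify each $w$ with its image.

By (i), $m\le n$ and $t=\|A\|_F^2/m\ge1$. By (ii), $0<\|x_\star\|\le C$ and
\[
\frac T{9n}\le\frac{\|\bar w\|^2}{\|A^T\bar w\|^2}\le K\le C_1nT
\]
for a constant $C_1\ge1$. Thus $K=T^{1+o(1)}$. Since $\|\bar w\|^2=\ip{A^\dagger\bar w}{A^T\bar w}$, we also have
\[
R=\|A^\dagger\bar w\|\ge T^{1/2-a}/(3\sqrt n).
\]

Apply Lemma \ref{lem:track} with $\gamma=1$, $L=\lfloor\delta T/n\rfloor$ and $\zeta=L/(C_1nT)$. On the event in (iii), the left side of \eqref{eq:stall} is at most $C_2LT^{-2a}(\delta^2/n^2+1/T)$. The right side is at least $c_2LT^{-2a}/n^2$. Here $c_2$ and $C_2$ do not depend on $\delta$ or $T$. So \eqref{eq:stall} holds for a small fixed $\delta$ and all large $T$, and then $\Omega\ge c_3T^{1/2-a}n^{-5/2}$. Therefore one of the two deterministic indices $k=k_0$ and $k=k_0+L$ satisfies
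\[
\E\|x_k-x_\star\|^2\ge\tfrac14c_3^2\,T^{1-2a}n^{-5}=K^{1-2a-o(1)} .
\]
The theorem follows because $\|x_\star\|\le C$ and $p<1-2a$.
\end{proof}

In these problems $\|A\|_F^2/t=m=O(\ln K)$. So Theorems \ref{thm:upper} and \ref{thm:one} give the first two lines of the table.

\subsection{Lower bounds for the two-dimensional methods}
A two-dimensional step on two nearly parallel columns also projects along their difference. One such step can move a fixed part of $w_k$ into a direction that is poorly represented in $A$. In the following example the method then avoids that pair for a long time, because both of its scores are small.

Fix $n$ with $\eta n\ge5$. Let $e_1,\ldots,e_4$ be the standard basis of $\R^4$, and let $G_\eps\in\R^{4\times n}$ have the columns
\[
d_\pm=e_1\pm\eps^2(e_2-e_4),\qquad
g_l=\cos\frac{\pi l}{n}\,e_2+\sin\frac{\pi l}{n}\,e_3+\eps e_4\quad(1\le l\le n-2).
\]
Let $Q\in\R^{n\times4}$ be the orthonormal factor in the QR factorization of the matrix with rows $(1,i,i^2,i^3)$, $1\le i\le n$. For any $b_\perp$ orthogonal to $\mathcal R(Q)$, put
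\begin{equation}\label{eq:two}
A=QG_\eps,\qquad b=Q(2e_1+e_2)+b_\perp,\qquad\bar w=\tfrac12Qe_4 .
\end{equation}
The following lemma is proved in Appendix \ref{app:two}.

\begin{lemma}\label{lem:two}
There are $c,C>0$, depending only on $n$, such that the following holds for TGREK, TSREK and TSREKS on \eqref{eq:two}, for all small $\eps>0$.
\begin{itemize}
\item[(i)] $\|A\|_F\le C$, $\ t_*\ge c$, $\ c\eps^{-2}\le K\le C\eps^{-2}$, $\ \|x_\star\|\le C$, and $\|A^\dagger\bar w\|\ge c/\eps$.
\item[(ii)] Every row step is $c$-greedy.
\item[(iii)] With probability at least $c$, we have $\sum_{k=1}^{L}\|w_k-\bar w\|^2\le C(1+\eps^2L^2)$ for all $L\le c\eps^{-2}$.
\end{itemize}
\end{lemma}

\begin{theorem}\label{thm:two}
Let $\eta n\ge5$. For the $n\times n$ problems \eqref{eq:two}, the ratio $\|A\|_F^2/t_*$ stays bounded and $K\to\infty$ as $\eps\to0$. There is $c_n>0$ such that, for all small $\eps$, each of TGREK, TSREK and TSREKS satisfies
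\[
\sup_k\E\|x_k-x_\star\|^2\ge c_nK\|x_\star\|^2\ge c_n\kappa^2\|x_\star\|^2 .
\]
\end{theorem}
\begin{proof}
The first claim is Lemma \ref{lem:two}(i). Apply Lemma \ref{lem:track} with $k_0=1$, $\gamma=c$, $L=\lfloor\delta\eps^{-2}\rfloor$ and $\zeta=\gamma^2L/K$. For small $\delta$ we have $\zeta\le1$. On the event in (iii), the left side of \eqref{eq:stall} is at most $C(1+\delta L)$. The right side is at least $c'L$, where $c'$ does not depend on $\delta$ or $\eps$. So \eqref{eq:stall} holds for a small fixed $\delta$ and all small $\eps$, and $\zeta$ is bounded below. Hence $\Omega\ge c''/\eps$ with probability at least $c$. Taking expectations at $k=1$ and $k=L+1$ and using (i) proves the theorem.
\end{proof}

\section{Examples and comparisons}\label{sec:ex}
All statements in this section are in exact arithmetic. They concern the worst case and do not contradict the good performance reported in \cite{ZXL}.

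\begin{example}
The prefactors stated in \cite{ZXL} for GREK and SREK are at most $1+2m$ on the problems of Theorem \ref{thm:one}. Those for TGREK, TSREK and TSREKS stay bounded on \eqref{eq:two}, provided that the sampling error parameters for TSREKS are small, as assumed there. So none of these five bounds holds as stated. Theorem \ref{thm:upper} replaces them.

The constructions also separate the methods on common inputs. On the GREK problems of Theorem \ref{thm:one} with $p=0.697$, the relative mean squared error of GREK reaches $K^{0.697}$, while that of SREK is $O(K^{0.635})$ at all times. On \eqref{eq:two}, both of these methods stay within $O(K^{0.739})$, while the two-dimensional methods reach order $K$.
\end{example}

\begin{example}
The overshoot of SREK in Theorem \ref{thm:one} is caused by the selection rule. To see this, run REK on the same problem. It draws rows and columns with probabilities proportional to their squared norms, and here the columns are unit vectors. Write $w_k=A\xi_k$, where $\xi_0=x_\star$ and a step on column $j$ subtracts $A_{(j)}^Tw_k$ from $\xi_k^{(j)}$. The standard computations for randomized coordinate descent \cite{Nes} and for REK \cite{ZF} give the conditional expectations
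\begin{align*}
\E_k\big(\|\xi_{k+1}\|^2+\|w_{k+1}\|^2\big)&=\|\xi_k\|^2+\|w_k\|^2-2\|w_k\|^2/n,\\
\E_k\|x_{k+1}-x_\star\|^2&\le\|x_k-x_\star\|^2+\|w_k\|^2/n .
\end{align*}
Adding half of the first relation to the second shows that $\E\|x_k-x_\star\|^2\le\frac{n+3}2\|x_\star\|^2$ for all $k$. On the same problem the relative squared error of SREK reaches $K^p\ge e^{pn/C_p}$.
\end{example}

\begin{example}\label{ex:literal}
Let $A$ have the rows $(1,0)$, $(1,0)$, $(0,1)$, and let $b=(2,-2,1)^T$. One of the first two entries of $b-Ax_k$ always has modulus at least $2$. So if SREK selects rows by $b-Ax_k$, it never uses the third row and does not converge to $x_\star=(0,1)^T$. Similarly, suppose that $\|b-Ax_k\|$ replaces $\|r_k\|$ in \eqref{eq:threshold}. For an inconsistent problem, the greedy set of rows is then empty once $r_k$ is small. This is why Algorithm \ref{alg} uses $r_k$ throughout.
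\end{example}

\section{Conclusions}\label{sec:concl}
We have studied how the overshoot of greedy extended Kaczmarz methods, normalized as in \eqref{eq:exponent}, depends on the condition number.
\begin{itemize}
\item For SREK, the optimal power of $K$ in the prefactor is $2\beta_1=0.634\ldots$.
\item For TGREK, TSREK and TSREKS, the full factor $\kappa^2$ is needed, already for matrices of fixed size and rank four.
\item For GREK, the optimal power is strictly larger than for SREK and strictly smaller than for the two-dimensional methods. We have not determined it exactly: it lies between $0.697\ldots$ and $0.738\ldots$.
\end{itemize}
Our examples are rank deficient and contain nearly parallel columns, and the GREK examples use very unequal column norms. We make no claim about the exponents for matrix classes that exclude these features.

\appendix
\section{Proof of Lemma \ref{lem:kernel}}\label{app:kernel}
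Put $\beta=\beta_\rho$, $\alpha=1/2-\beta$ and $s_0=\ln(\rho(1-\beta)/\beta)$. By \eqref{eq:beta} and \eqref{eq:brackets},
\begin{equation}\label{eq:crit}
(1-\beta)^2e^{\alpha s_0}=2\alpha e^{s_0/2},\qquad 0<s_0<0.98,\qquad\alpha s_0<0.15 .
\end{equation}
Define
\[
\chi_0(s)=\begin{cases}
\dfrac{1-\beta}{\beta}e^{\alpha|s|}-\dfrac{2\alpha}{\beta}e^{|s|/2},&|s|\le s_0,\\[2mm]
\dfrac{2\alpha\rho}{\beta}e^{-|s|/2},&|s|\ge s_0 .
\end{cases}
\]
By \eqref{eq:crit}, both formulas equal $2\alpha e^{s_0/2}/(1-\beta)$ at $s_0$. Also $\chi_0(0)=1$ and $\chi_0'(0\pm)=\mp\alpha$. Differentiation gives
\[
F_0(s):=e^{s/2}\Big(\chi_0(s)+\frac{\chi_0'(s)}{\alpha}\Big)=
\begin{cases}
2e^{s+s_0},&s<-s_0,\\
2,&-s_0<s<0,\\
\frac{2(1-\beta)}{\beta}\big(e^{(1-\beta)s}-e^s\big),&0<s<s_0,\\
-2\rho,&s>s_0 .
\end{cases}
\]
The first two formulas agree at $-s_0$. So $\chi_0$ is $C^1$ at $-s_0$ and, being even, also at $s_0$. Thus $F_0$ decreases from $0$ to $-2\rho$ on $(0,s_0)$. Consequently $|F_0|\le2\rho$ everywhere, and $|F_0|\le2$ on $(-\infty,r]$ for all small $r>0$.

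We next show that $\chi_0$ is positive definite. Since $1/4-\alpha^2=\beta(1-\beta)$, in the sense of distributions
\[
\tfrac14\chi_0-\chi_0''=2\alpha\,\delta_0+(1-\beta)^2e^{\alpha|s|}\mathbf 1_{\{|s|<s_0\}},
\]
where $\delta_0$ is the unit mass at $0$. Taking Fourier transforms,
\[
\big(\tfrac14+\omega^2\big)\widehat{\chi_0}(\omega)=2\alpha+2(1-\beta)^2\int_0^{s_0}e^{\alpha s}\cos(\omega s)\,ds .
\]
We have $(\sin x)/x\ge-0.22$ for all $x$, and $0\le e^{\alpha s_0}-e^{\alpha s}\le\alpha(s_0-s)e^{\alpha s_0}$ on $[0,s_0]$. So the integral is at least $-s_0e^{\alpha s_0}(0.22+\alpha s_0/2)$. By \eqref{eq:crit},
\[
\big(\tfrac14+\omega^2\big)\widehat{\chi_0}(\omega)\ge2\alpha\big(1-2e^{0.49}\cdot0.98\cdot0.295\big)>0 .
\]
By Fourier inversion, $\chi_0$ is positive definite. In particular $|\chi_0|\le1$. The function $H(s)=e^{s/2}\chi_0(s)$ is constant for $s\ge s_0$, so $|H|\le e^{s_0/2}<1.7$ everywhere.

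Since $a>\alpha$, the function
\[
F_1(s):=e^{s/2}\Big(\chi_0(s)+\frac{\chi_0'(s)}a\Big)=\frac\alpha aF_0(s)+\Big(1-\frac\alpha a\Big)H(s)
\]
is a convex combination of $F_0$ and $H$. Put $\vartheta_0=2\alpha/a+1.7(1-\alpha/a)<2$. Then $|F_1|\le\vartheta_0$ on $(-\infty,r]$ and $|F_1|\le\rho\vartheta_0$ everywhere.

Finally, let $\varphi$ be the symmetric triangular probability density on $[-r,r]$, whose Fourier transform is nonnegative. Put $Z=(\chi_0*\varphi)(0)$ and $\chi=(\chi_0*\varphi)/Z$. Then $\chi$ is even, positive definite and $C^1$, and $\chi(0)=1$. Moreover,
\[
F(s)=\frac1Z\int F_1(s-x)e^{x/2}\varphi(x)\,dx,\qquad
e^{s/2}\chi(s)=\frac1Z\int H(s-x)e^{x/2}\varphi(x)\,dx .
\]
Since $e^{r/2}/Z\to1$ as $r\to0$, the lemma holds with $\vartheta=\vartheta_0e^{r/2}/Z$ for small $r$.\qed

\section{Proof of Lemma \ref{lem:matrix}}\label{app:matrix}
We construct a polygon with $O(\ln T)$ edges. The iteration zigzags along each edge using two columns, and one further column transfers it to the next edge.

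Take $\chi$, $F$ and $\vartheta$ from Lemma \ref{lem:kernel}; we may assume $\vartheta\ge\sqrt3$. Put $\ell=2$ for SREK and $\ell=(\vartheta+2)/2$ for GREK. Fix $\eps>0$, sufficiently small in terms of $\vartheta$. Since $F$ is continuous and $F(0)=1$, we can fix $h\in(0,\eps)$ with $|F-1|\le\eps$ on $[-h,h]$. Set
\[
\tau_j=\tau_0e^{jh},\qquad\mu_j=\tau_j^{-a-1/2},\qquad B_j=a\int_{\tau_j}^{\tau_{j+1}}\tau^{-a-1/2}\,d\tau .
\]
Then $\mu_{j+1}=(1+O(\eps))\mu_j$, and $B_j/\mu_j$ is a fixed multiple of $\tau_j$. Fix $\tau_0\ge\eps^{-2}$ so large that $\mu_j\le\eps B_j$ for all $j\ge0$. Let $J$ be any large integer and put $T=\tau_J$. All constants implied by $O(\cdot)$ below are absolute.

\medskip\noindent\textbf{Step 1: the polygon.}
Since $\chi$ is positive definite, there are vectors $P_0,\ldots,P_{J+1}$ with
\[
\ip{P_i}{P_j}=(\tau_i\tau_j)^{-a}\chi\big(\ln(\tau_j/\tau_i)\big).
\]
Differentiating the right side with respect to $\tau_i$ and integrating gives
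\begin{equation}\label{eq:gram}
\ip{P_i-P_{i+1}}{P_j}=\mu_j\,a\int_{\tau_i}^{\tau_{i+1}}\tau^{-a-1/2}F\big(\ln(\tau_j/\tau)\big)\,d\tau .
\end{equation}
This is $B_i\mu_j$ times a weighted mean of $F$ over $[(j-i-1)h,(j-i)h]$.

Adjoin orthonormal vectors $f,u_0,\ldots,u_J,c_0,\ldots,c_{J-1}$, orthogonal to all $P_j$. Call the resulting space $\mathcal V$; its dimension is $d\le3J+4$. For parameters $s_j,s_j'\in[0,3\mu_j]$, $0\le j<J$, define the endpoints of edge $j$ by
\[
p_j=P_j+\sqrt2\,\ell\mu_jf+s'_{j-1}c_{j-1},\qquad
p_j'=P_{j+1}+\sqrt2\,\ell\mu_{j+1}f+s_jc_j\qquad(0\le j\le J),
\]
where the terms with $c_{-1}$ and $c_J$ are omitted. The parameters will be chosen in Step 4, and all estimates before that hold uniformly in them.

Put $D_j=p_j-p_j'$, which is nonzero because of its $f$-component. The added terms have norm $O(\mu_j)$, and $\mu_i\le\eps B_i$. So \eqref{eq:gram} gives, for every $p\in[p_j,p_j']$,
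\begin{equation}\label{eq:cross}
\frac{\ip{D_j}{p}}{B_j\mu_j}=1+O(\eps),\qquad
\frac{|\ip{D_i}{p}|}{B_i\mu_j}\le
\begin{cases}\vartheta+O(\eps),&i>j,\\ \rho\vartheta+O(\eps),&i<j.\end{cases}
\end{equation}

\medskip\noindent\textbf{Step 2: the zigzag columns.}
Put $v_j=D_j/\|D_j\|$, $y_j=\ip{v_j}{p_j}$ and $y_j'=\ip{v_j}{p_j'}$. Then $y_j-y_j'=\|D_j\|$. By \eqref{eq:cross}, $y_j'>0$ and $y_j'/y_j=1-O(\eps)$. Define an even integer $N_j$, an angle $\phi_j\in(0,\pi/4)$ and two unit vectors by
\[
N_j=2\Big\lceil\frac{B_j}{4\mu_j}\Big\rceil,\qquad
\cos2\phi_j=(y_j'/y_j)^{1/N_j},\qquad
g_j^\pm=\sin\phi_j\,v_j\pm\cos\phi_j\,u_j .
\]
We have $\sin^2\phi_j=O(\eps)$. More precisely,
\[
2\sin^2\phi_j=(1+O(\eps))\frac{\|D_j\|}{y_jN_j}=(1+O(\eps))\frac{\|D_j\|^2}{B_j\mu_jN_j}=(2+O(\eps))\frac{\|D_j\|^2}{B_j^2}.
\]
Hence, with a scalar factor $1+O(\eps)$,
\begin{equation}\label{eq:slow}
\sin\phi_j\,v_j=(1+O(\eps))\,D_j/B_j .
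\end{equation}
By \eqref{eq:cross}, both $y\sin\phi_j$ and $y\tan\phi_j$ equal $(1+O(\eps))\mu_j$ for all $y\in[y_j',y_j]$.

For $0\le l\le N_j$, put $y_{j,l}=y_j\cos^l2\phi_j$ and define the \emph{state}
\[
w_{j,l}=p_j-(y_j-y_{j,l})v_j+(-1)^ly_{j,l}\tan\phi_j\,u_j .
\]
Apart from its $u_j$-component, this is a point of $[p_j,p_j']$. Call $g_j^+$ \emph{active} for even $l$, and $g_j^-$ active for odd $l$. The inner product of $w_{j,l}$ with the active vector is $2y_{j,l}\sin\phi_j=(2+O(\eps))\mu_j$, and with the other vector it is $0$. Since $1-2\sin^2\phi_j=\cos2\phi_j$ and $1-2\cos^2\phi_j=-\cos2\phi_j$, a column step on the active vector maps $w_{j,l}$ exactly to $w_{j,l+1}$.

The first and last states of edge $j$ are
\[
U_j=p_j+\nu_ju_j,\qquad V_j=p_j'+\nu_j'u_j,
\]
where $\nu_j=y_j\tan\phi_j$ and $\nu_j'=y_j'\tan\phi_j$ both equal $(1+O(\eps))\mu_j$. The $N_j$ decrements $y_{j,l}-y_{j,l+1}$ are proportional to $y_{j,l}$ and sum to $\|D_j\|$, so
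\begin{equation}\label{eq:dec}
y_{j,l}-y_{j,l+1}=(1+O(\eps))\|D_j\|/N_j .
\end{equation}

\medskip\noindent\textbf{Step 3: the auxiliary columns.}
These columns are never selected; they control $K$ and $\|x_\star\|$. Let $o_1,\ldots,o_d$ be a fixed orthonormal basis of $\mathcal V$, and put $o_0=U_0/\|U_0\|$. Adjoin new orthonormal vectors $\hat o_0,\ldots,\hat o_d$, so that the whole space has dimension $2d+1$. Let $G_{\rm aux}$ have the $2d+2$ unit columns
\[
\sqrt{1-\sigma_i^2}\,\hat o_i\pm\sigma_io_i\quad(0\le i\le d),\qquad
\sigma_0=\eps\tau_0^{-1/2},\quad\sigma_1=\cdots=\sigma_d=\eps T^{-1/2}.
\]
Then $G_{\rm aux}G_{\rm aux}^T\succeq2\eps^2T^{-1}I$. Also, $U_0$ is $\|U_0\|/(2\sigma_0)$ times the difference of two of these columns. So every matrix $G$ containing them has full row rank and satisfies
\begin{equation}\label{eq:cond}
\lambda_{\min}(G^TG)\ge2\eps^2/T,\qquad\|G^\dagger U_0\|\le\|U_0\|/\sigma_0 .
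\end{equation}
For a state $w=w_{j,l}$ we have $\|w\|\le2\tau_j^{-a}$. The bound $|\chi(s)|\le2e^{-s/2}$ gives $|\ip{U_0}{w}|\le3\tau_0^{1/2-a}\mu_j$, and $\|U_0\|\ge\tau_0^{-a}$. Hence every auxiliary column has score at most $3\eps\mu_j$ at $w_{j,l}$.

\medskip\noindent\textbf{Step 4: the transfer columns.}
A transfer column must pass the selection threshold exactly at $V_j$. We describe that threshold by the seminorm
\[
\Theta_j(w)=|\ip{g_j^+}{w}|\quad\text{(SREK)},\qquad
\Theta_j(w)=\Big(\frac{\ip fw^2}2+\frac{\|G_{\rm aux}^Tw\|^2}{2\|G_{\rm aux}\|_F^2}\Big)^{1/2}\quad\text{(GREK)}.
\]
In both cases, Steps 2 and 3 give
\begin{equation}\label{eq:theta}
\Theta_j(V_j)=(\ell+O(\eps))\mu_j,\qquad\Theta_j(U_j-V_j)=O(\eps)\mu_j .
\end{equation}
For $0\le j<J$ put
\[
\ell_j=\Theta_j(V_j)+\frac{\mu_j}{10N_j},\qquad
\omega_j=\big(\ell_j^2-\nu_j'^2-\nu_{j+1}^2\big)^{1/2}=\big(\sqrt{\ell^2-2}+O(\eps)\big)\mu_j .
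\]
We choose the parameters so that
\begin{equation}\label{eq:fix}
s_j'=\nu_{j+1}^2/\omega_j,\qquad s_j=\omega_j+\nu_{j+1}^2/\omega_j\qquad(0\le j<J).
\end{equation}
The right sides depend continuously on the parameters, because the integers $N_j$ do not depend on them. Since $1\le\sqrt{\ell^2-2}\le\sqrt2$, the right sides lie in $[0,3\mu_j]$. So Brouwer's fixed point theorem gives a solution of \eqref{eq:fix}, which we fix from now on.

By \eqref{eq:fix}, the vector $V_j-U_{j+1}=\nu_j'u_j+\omega_jc_j-\nu_{j+1}u_{j+1}$ has norm $\ell_j$, and its inner product with $U_{j+1}$ is $\omega_js_j'-\nu_{j+1}^2=0$. Put
\[
g_j^0=(V_j-U_{j+1})/\ell_j .
\]
A column step on $g_j^0$ maps $V_j$ exactly to $U_{j+1}$, and its score at $V_j$ is $\ell_j$.

The vector $g_j^0$ is orthogonal to all states except those of edges $j$ and $j+1$. On edge $j+1$ its score is at most
\[
(\omega_js_j'+\nu_{j+1}^2)/\ell_j=(2/\ell+O(\eps))\mu_{j+1}\le1.2\mu_{j+1}.
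\]
On edge $j$, put $\xi=(y_{j,l}-y_j')/\|D_j\|\in[0,1]$. Since $\omega_js_j=\ell_j^2-\nu_j'^2$,
\[
\ip{g_j^0}{w_{j,l}}=\frac{(-1)^l\nu_j'\,y_{j,l}\tan\phi_j+(1-\xi)(\ell_j^2-\nu_j'^2)}{\ell_j}.
\]
For odd $l$, this has modulus at most $(\max\{1,\ell^2-2\}/\ell+O(\eps))\mu_j\le1.2\mu_j$.

For even $l$ we have $w_{j,l}=V_j+\xi(U_j-V_j)$. As $\ell-1/\ell>1.1$, the score of $g_j^0$ is
\[
(1-\xi)\ell_j+\xi\nu_j\nu_j'/\ell_j\le\ell_j-\xi\mu_j .
\]
By \eqref{eq:theta}, $\Theta_j(w_{j,l})\ge\ell_j-\mu_j/(10N_j)-\xi\mu_j/2$. If $l<N_j$, then $\xi\ge1/(2N_j)$ by \eqref{eq:dec}. Therefore
\begin{equation}\label{eq:timing}
|\ip{g_j^0}{w_{j,l}}|<\Theta_j(w_{j,l})\quad(l\text{ even},\ l<N_j),\qquad
\ip{g_j^0}{V_j}>\Theta_j(V_j).
\end{equation}

\medskip\noindent\textbf{Step 5: the selections.}
The intended run starts at $w_0=U_0$. It uses the active vector at $w_{j,l}$ for $l<N_j$, and it uses $g_j^0$ at $V_j$ for $j<J$. Up to errors $O(\eps)\mu_j$, the scores at $w_{j,l}$ are as follows.
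\begin{itemize}
\item The active vector has score $2\mu_j$. Its partner and the auxiliary columns have score $0$.
\item By \eqref{eq:cross} and \eqref{eq:slow}, $g_i^\pm$ has score at most $\vartheta\mu_j$ for $i>j$, and at most $\rho\vartheta\mu_j$ for $i<j$.
\item Every transfer column has score at most $1.2\mu_j$, except $g_j^0$ at even $l$. That score is at most $\ell\mu_j$ and satisfies \eqref{eq:timing}.
\end{itemize}

For SREK, let $G$ consist of the auxiliary columns and all $g_j^\pm$ and $g_j^0$. Here $\rho\vartheta<2$, and for even $l$ the number $\Theta_j(w_{j,l})$ is the score of the active vector. So at every step the intended column is the unique column of largest score.

For GREK, also include the column $f$. Arrange the non-auxiliary columns in the $2J+2$ groups
\[
f;\quad g_0^\pm;\quad g_0^0;\quad g_1^\pm;\quad g_1^0;\quad\ldots;\quad g_J^\pm,
\]
and multiply the $i$-th group by $\delta^{2J+3-i}$, where $0<\delta<1$. This changes neither the scores nor the projections. At $w_{j,l}$ the column $f$ has the largest score, namely $(\sqrt2\,\ell+O(\eps))\mu_j$, because $\sqrt2\,\ell>\max\{2,\sqrt2\,\vartheta\}$. Hence, as $\delta\to0$, the square root of the threshold \eqref{eq:threshold} tends to $\Theta_j(w_{j,l})=(\ell+O(\eps))\mu_j$.

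Now $\vartheta<\ell<2$, the inequalities \eqref{eq:timing} are strict, and there are finitely many states. So for small $\delta$, at every step of the intended run, the intended column is in the greedy set and every other member of that set belongs to an earlier group. A column is drawn with probability proportional to its squared score times its squared norm. Thus the probability of following the whole intended run tends to $1$ as $\delta\to0$. Fix $\delta$ for which it is at least $1/2$.

\medskip\noindent\textbf{Step 6: conclusion.}
The matrix $G$ has $2d+1$ rows, at least $2d+2$ unit columns, and $n=O(J)\le C\ln T$ columns in all. This gives (i). Put $\bar w=U_J$ and $k_0=\sum_{j<J}(N_j+1)$. Then $\|\bar w\|\ge\|P_J\|=T^{-a}$, and all scores at $\bar w$ are at most $3\mu_J$. Together with \eqref{eq:cond}, this gives (ii). On the intended run, \eqref{eq:dec} yields
\[
\|w_{k_0+l}-\bar w\|\le2l\|D_J\|/N_J+3\mu_J\qquad(0\le l\le N_J).
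\]
Since $\|D_J\|\le3T^{-a}$ and $N_J\ge cT$, this gives (iii).\qed

\section{Proof of Lemma \ref{lem:two}}\label{app:two}
The constants in this proof depend only on $n$. Three distinct points of a circle are not collinear, so any three of the vectors $(\cos\frac{\pi l}n,\sin\frac{\pi l}n,1)$ are linearly independent. Hence, for every set $I$ of three indices and every $w\in\R^4$,
\begin{equation}\label{eq:three}
\max_{l\in I}|\ip{g_l}{w}|\ge c\big(|w^{(2)}|+|w^{(3)}|+\eps|w^{(4)}|\big).
\end{equation}

\emph{Proof of} (i). Clearly $1\le\|A\|_F\le C$. By \eqref{eq:three} and $d_++d_-=2e_1$, we have $\|G_\eps^Tw\|\ge c\eps\|w\|$. Also $\|G_\eps^Te_4\|\le C\eps$. This gives the bounds on $K$, and $\|A^\dagger\bar w\|\ge\|\bar w\|^2/\|A^T\bar w\|\ge c/\eps$. The vector $e_2$ is a combination of $g_1,g_2,g_3$ with coefficients independent of $\eps$, so $\|x_\star\|\le C$.

At $\eps=0$, the first three rows of $G_\eps$ are independent and the fourth is zero. The first three columns of $Q$ form the matrix with rows $(1,i,i^2)$, multiplied by an invertible matrix. So any two rows of $QG_0$ are linearly independent. By continuity, $t_*\ge c$ for small $\eps$.

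\emph{Proof of} (ii). Only TSREKS needs an argument. Any four rows of $Q$ are linearly independent, and $r_k\in\mathcal R(Q)$. So among any four entries of $r_k$, one has modulus at least $c\|r_k\|$. A sample has at least five rows, so its largest score is at least $c\|r_k\|/\|A\|_F$.

\emph{Proof of} (iii). We identify $w_k$ with $Q^Tw_k\in\R^4$. At $w_0=2e_1+e_2$, the columns $d_\pm$ have score $2+O(\eps^2)$, and all other columns have score at most $1$. So TSREK selects $\{d_+,d_-\}$, and TSREKS does so whenever both columns are sampled. For TGREK, the threshold \eqref{eq:threshold} lies between $2-o(1)$ and $2+\frac{n+6}{2n}+o(1)\le3.1+o(1)$. Its greedy set is therefore $\{d_+,d_-\}$, and both columns are drawn with probability $1/2-o(1)$. In each case, with probability at least $c$, the first step removes the component of $w_0$ in $\operatorname{span}\{e_1,e_2-e_4\}$ and gives
\[
w_1=\tfrac12(e_2+e_4).
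\]
The rest of the argument holds for every continuation of such a run.

For $k\ge1$ we have $\|w_k\|\le1/\sqrt2$, so $|w_k^{(2)}-w_k^{(4)}|\le1$. A step either leaves the first coordinate unchanged or makes the iterate orthogonal to one of $d_\pm$. Hence $|w_k^{(1)}|\le\eps^2$, and the scores of $d_\pm$ are at most $2\eps^2$.

Let $\pi_k$ be the largest score among the columns selected at step $k$. Since $\|w_k\|^2-\|w_{k+1}\|^2\ge\pi_k^2$, we have $\sum_{k\ge1}\pi_k^2\le1/2$. Every sample contains at least three of the $g_l$, and TGREK selects scores that are at least $1/\sqrt2$ times the largest. So \eqref{eq:three} gives, for all three methods,
\begin{equation}\label{eq:pi}
\pi_k\ge c\big(|w_k^{(2)}|+|w_k^{(3)}|+\eps|w_k^{(4)}|\big).
\end{equation}

Suppose that $w_k^{(4)}\ge1/4$. Then $\pi_k>2\eps^2$ for small $\eps$, so some $g_l$ is selected. Every pair of distinct columns that contains a $g_l$ remains linearly independent at $\eps=0$. Hence $w_k-w_{k+1}$ is a combination of the selected columns with coefficients of modulus at most $C\pi_k$. The fourth entry of each column has modulus at most $\eps$, so $|w_{k+1}^{(4)}-w_k^{(4)}|\le C\eps\pi_k$. By induction and the Cauchy--Schwarz inequality,
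\[
\big|w_k^{(4)}-\tfrac12\big|\le C\eps\sqrt k\le\tfrac14\qquad(1\le k\le c\eps^{-2}).
\]
Together with \eqref{eq:pi}, this gives $\|w_k-\frac12e_4\|^2\le\eps^4+C\pi_k^2+C\eps^2k$. Summing over $1\le k\le L$ proves (iii).\qed

\begin{thebibliography}{99}
\bibitem{BW} Z.-Z. Bai and W.-T. Wu, \emph{On greedy randomized Kaczmarz method for solving large sparse linear systems}, SIAM J. Sci. Comput., 40 (2018), pp. A592--A606.
\bibitem{Du} K. Du, \emph{Tight upper bounds for the convergence of the randomized extended Kaczmarz and Gauss--Seidel algorithms}, Numer. Linear Algebra Appl., 26 (2019), e2233; see also arXiv:1801.03250.
\bibitem{JWJ} Y. Jiang, G. Wu, and L. Jiang, \emph{A semi-randomized Kaczmarz method with simple random sampling for large-scale linear systems}, Adv. Comput. Math., 49 (2023), 20.
\bibitem{KS} J. M. Klusowski and J. W. Siegel, \emph{Sharp convergence rates for matching pursuit}, arXiv:2307.07679.
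\bibitem{Liv} E. D. Livshits, \emph{Lower bounds for the rate of convergence of greedy algorithms}, Izv. Math., 73 (2009), pp. 1197--1215.
\bibitem{LT} E. D. Livshitz and V. N. Temlyakov, \emph{Two lower estimates in greedy approximation}, Constr. Approx., 19 (2003), pp. 509--523.
\bibitem{MZ} S. G. Mallat and Z. Zhang, \emph{Matching pursuits with time-frequency dictionaries}, IEEE Trans. Signal Process., 41 (1993), pp. 3397--3415.
\bibitem{Nes} Yu. Nesterov, \emph{Efficiency of coordinate descent methods on huge-scale optimization problems}, SIAM J. Optim., 22 (2012), pp. 341--362.
\bibitem{PP} S. Petra and C. Popa, \emph{Single projection Kaczmarz extended algorithms}, Numer. Algorithms, 73 (2016), pp. 791--806.
\bibitem{Popa} C. Popa, \emph{Least-squares solution of overdetermined inconsistent linear systems using Kaczmarz's relaxation}, Int. J. Comput. Math., 55 (1995), pp. 79--89.
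\bibitem{Sil} A. V. Sil'nichenko, \emph{Rate of convergence of greedy algorithms}, Math. Notes, 76 (2004), pp. 582--586.
\bibitem{Tem} V. N. Temlyakov, \emph{Weak greedy algorithms}, Adv. Comput. Math., 12 (2000), pp. 213--227.
\bibitem{ZXL} X.-F. Zhang, M.-L. Xiao, and T. Li, \emph{Two-dimensional greedy randomized extended Kaczmarz methods}, arXiv:2506.16106, 2025.
\bibitem{ZF} A. Zouzias and N. M. Freris, \emph{Randomized extended Kaczmarz for solving least squares}, SIAM J. Matrix Anal. Appl., 34 (2013), pp. 773--793.
\end{thebibliography}

\end{document}
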